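# Gibbs Sampling Can Get Every Sparse Marginal Right When Sampling Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling is often run only to estimate marginals. De Sa, Olukotun, and Ré measure the cost of this task by the *sparse estimation time*. We ask what a small sparse estimation time implies about the distribution as a whole. We construct Ising models of bounded degree and bounded weights on which Gibbs sampling, from every initial state, reaches all marginals on $n^c$ variables to accuracy $2^{-n^c}$ in $n^{1+\delta}$ steps. Yet the chain takes $2^{n^c}$ steps to mix, and no polynomial-time algorithm can sample these models approximately unless $\mathrm{NP}=\mathrm{RP}$. We also determine, up to polylogarithmic factors, how many variables must be observed to detect slow mixing.

## 1 Introduction

Gibbs sampling repeatedly picks a random variable of a graphical model and redraws it from its conditional distribution. Its users seldom inspect the whole sample. They estimate probabilities of events on a few variables, and often judge convergence by comparing these estimates across initial states.

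De Sa, Olukotun, and Ré [1] formalized this use through the sparse variation distance and the sparse estimation time. They showed that asynchronous (HOGWILD!) execution gives good marginals whenever the total influence is bounded and the sparse estimation time is linear. However, the only models for which they bound the sparse estimation time are those satisfying Dobrushin's condition, and these mix rapidly anyway. This suggests a question.

> If Gibbs sampling quickly gets every sparse marginal right, from every initial state, must it mix? Must the model even be tractable?

There are reasons to expect so. For ferromagnets, the monotone coupling shows that single-site accuracy $1/(8n)$ already implies mixing. In any model of bounded degree, the expected energy is determined by sparse marginals, so a chain trapped at the wrong energy is exposed. If the weights are also bounded, no local move can be switched off.

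Nevertheless, the answer to both questions is no. Our contributions are as follows.

- We construct Ising models of bounded degree and bounded weights on which Gibbs sampling solves marginal inference to negligible error from every start, although approximate sampling is NP-hard.
- We show that all marginals on $\Omega(n/\log^6 n)$ variables can converge in polynomial time while mixing is superpolynomial. A large enough constant fraction of the variables always detects slow mixing.
- We show that the first separation persists with a running time of $n^{1+\delta}$ and, with polynomially small error, under HOGWILD! execution.

## 2 Related Work

Daskalakis, Dikkala, and Jayanti [2] extend the bias bounds of [1] to polynomial observables, again under Dobrushin's condition. Rabinovich et al. [3] study mixing times of individual functions, and Liu et al. [4] show that slowly mixing chains can still solve particular inference tasks. We require accuracy for all sparse events at once.

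Phases that no local measurement distinguishes are familiar from gauge theory [5] and topological memories [6]. The closest result we know is by Bergamaschi, Gheissari, and Liu [7]. For memories such as the 4D toric code, they prove convergence within a phase in polylogarithmic time, using block updates of polylogarithmic size and starting from a ground state. Results on mixing within a phase for Ising models [8, 9] also use a chosen initialization. Our models are engineered and our time bounds are larger, but we treat single-site updates from every initial state, on models that are hard to sample.

Hardness of sampling bounded-degree Ising models is known [10], as are encodings of circuits in Markov random fields [11]. To our knowledge, neither has been combined with convergence of all sparse marginals. There is no conflict with the reduction from sampling to inference [12], which needs marginals under arbitrary conditioning.

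Several of our tools are borrowed. Splitting bits into shares and multiplying them pairwise under masks comes from the private circuits of Ishai, Sahai, and Wagner [13]. Restoring a bundle of wires by majority gates on an expander is due to von Neumann [14] and Pippenger [15]. Our path arguments adapt canonical paths and the cutwidth bound of [16]. Replacing a factor by hidden spins is standard for Boltzmann machines [17].

## 3 Marginals and Mixing

An Ising model is a distribution $\pi(\sigma)\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i)$ on $\{0,1\}^n$. We call it *bounded* if its maximum degree $\Delta$ and all $|J_{ij}|$ and $|h_i|$ are at most an absolute constant. Bounded models have total influence $O(1)$ and $\log(1/\pi_{\min})=O(n)$. Let $P$ be the random-scan Gibbs kernel, and let $t_{\rm mix}$ be its mixing time to total variation distance $1/4$.

**Definition 1 (Sparse Estimation Time [1]).** Let $\|\mu-\nu\|_{{\rm SV}(\omega)}$ be the maximum of $|\mu(A)-\nu(A)|$ over events $A$ that depend on at most $\omega$ variables. Then $t_{{\rm SE}(\omega)}(\epsilon)$ is the least $t$ such that $\|P^t(\sigma,\cdot)-\pi\|_{{\rm SV}(\omega)}\le\epsilon$ for every state $\sigma$.

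By the Markov property, the same bound then holds at all later times. Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Given a graph $G$ on $m\ge C$ vertices, one can construct in polynomial time a bounded Ising model $\pi$ on $n$ variables, and a polynomial-time map $D$ from its states to independent sets of $G$, such that:*

1. *$t_{{\rm SE}(n^c)}(2^{-n^c})\le n^C$;*
2. *$t_{\rm mix}\ge 2^{n^c}$;*
3. *under $\pi$, the law of $D$ is within total variation distance $2^{-n^c}$ of uniform.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples these models within total variation distance $0.99$.*

If we ask only for slow mixing, the error can be made arbitrarily small and $\omega$ can be almost linear.

**Theorem 2.** *For all $K\ge R\ge C$ with $R$ odd, there is a bounded Ising model on $n=O(R^2K\log^2K)$ variables such that, for every $\epsilon\in(0,1)$,*
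$$t_{{\rm SE}(K-1)}(\epsilon)\le n^C\log(2/\epsilon),\qquad t_{\rm mix}\ge 2^{R/C}.$$

Taking $R\approx K^{\delta/3}$ hides a mixing time of $\exp(n^{\Omega(\delta)})$ from all marginals on $n^{1-\delta}$ variables. Taking $R\approx\log^2K$ hides a superpolynomial mixing time from all marginals on $\Omega(n/\log^6n)$ variables. This is optimal up to the logarithmic factor.

**Theorem 3.** *For every bounded Ising model and every $\omega\ge\frac{\Delta}{\Delta+1}n$,*
$$t_{\rm mix}=O\big(n\,t_{{\rm SE}(\omega)}(1/4)+n^2\big).$$

Finally, taking disjoint copies brings the running time close to the linear regime of [1].

**Corollary 1.** *For every $\delta\in(0,1)$, Theorem 1 holds with $n^{1+\delta}$ in place of $n^C$, and with $c$ depending on $\delta$. Part 1 then also holds for HOGWILD!-Gibbs, with error $2^{-n^c}+\tau n^{\delta-1}$, if the read delays have mean at most $\tau$ and are independent of the sampler's other randomness.*

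## 4 The First Challenge: Traps

Our model will have one long-lived phase for each independent set of $G$. The chain must reach some phase from every state, so the model must have no other long-lived states.

### 4.1 Trap Example

Store each vertex $u$ as $R$ *copies* $x_{u,1},\dots,x_{u,R}\in\{0,1\}$ that prefer to agree, where $R$ is odd. Let $M_u$ be their majority. The obvious design charges a penalty when $M_u=M_v=1$ for an edge $uv$. But if all copies of $u$ and $v$ equal 1, half the copies of one vertex must flip before the penalty falls. The chain is trapped, and the penalty is visible.

### 4.2 Removing the Traps

We instead charge each copy separately. Order the vertices, write $|x_u|$ for the number of ones among the copies of $u$, and define
$$H(x)=\frac{\gamma}{R}\sum_u|x_u|\,(R-|x_u|)+2\gamma\sum_{uv\in E(G),\,u<v}|x_u|\,M_uM_v .$$
If $u$ is in conflict with a later vertex, each copy of $u$ that is set to 0 lowers $H$. Valid independent sets remain separated by barriers of order $\gamma R$.

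## 5 The Second Challenge: Leaks

We must now realize $H$ with bounded degree and bounded weights, so that no small set of variables reveals the phase.

### 5.1 Leak Example

Suppose a circuit holds $M_u$ and $M_v$ as parities of many shares, and computes their product as in [13]. At positive temperature its gates sometimes fail. A fault that flips $M_u$ changes the product by $M_v$, so it is penalized only when $M_v=1$. The frequency of this one fault therefore reveals $M_v$. To prevent such leaks, we recompute the majority in every row and column of the multiplication.

### 5.2 The Circuit

Fix $K\ge R$. Each copy is the parity $x_{u,i}=\bigoplus_{k=1}^K s^k_{u,i}$ of $K$ input bits, called its *shares*. A *formula* is a tree of gates of fan-in at most two whose leaves are labelled by inputs. Each use of a formula below means a fresh copy of it. Define
$$\mathrm{cmp}_u(i,j)=\bigoplus_{k=1}^K\big(s^k_{u,i}\oplus s^k_{u,j}\big),$$
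where the inner pairs are added first, and
$$a_{u,0}=\mathrm{Maj}\big(\mathrm{cmp}_u(1,1),\dots,\mathrm{cmp}_u(1,R)\big),\qquad a_{u,k}=s^k_{u,1}\quad(1\le k\le K).$$
Majority has explicit formulas of polynomial size [18]. Since $a_{u,0}=M_u\oplus x_{u,1}$, we have
$$a_{u,0}\oplus a_{u,1}\oplus\dots\oplus a_{u,K}=M_u.\tag{1}$$

The circuit contains two kinds of formulas, called *tests*.

- For each $u$ and $i<j$, the *agreement test* $\mathrm{cmp}_u(i,j)$ has weight $\gamma/R$.
- For each edge $u<v$ and each $i\le R$, there is a *conflict test* of weight $2\gamma$. It has its own input bits, called *masks*, one for each edge of the grid graph on $\{0,\dots,K\}^2$. Its *cell* $(k,k')$ computes the XOR of $a_{u,k}a_{v,k'}$ and the masks on the grid edges at $(k,k')$. The test outputs 1 if the XOR of all cells is 1 and $\mathrm{cmp}_u(1,i)=a_{u,0}$.

The masks cancel, so by (1) a conflict test computes $x_{u,i}M_uM_v$. This function is monotone in the copies, and the weighted sum of all tests is $H(x)$.

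Inputs reach the leaves along paths of identity gates. Inside a test, the leaves with a given label form one such path, a *local bus*. In a conflict test, the local buses of the shares of $v$ visit the cells row by row, where a row has $k$ fixed. Those of $u$ visit the cells column by column, and then the remaining leaves. A mask feeds its local bus directly.

Each share also has a *main bus*. This path starts at the input, in position 0, and has one further node for each test that uses the share. That node feeds the test's local bus. The $K$ main buses of a copy visit the same tests in the same order.

Let $N$ be the number of nodes, and set $\gamma=10\log N$. A state $y\in\{0,1\}^N$ assigns a value to every node. The *fault bit* $\varphi_g(y)$ is 1 if gate $g$ disagrees with its function applied to its inputs. States correspond bijectively to assignments of the inputs and fault bits. Define
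$$\mu(y)\propto W(y)=\exp\Big(-3\gamma|\varphi(y)|-\sum_{\text{tests}}\text{weight}\times\text{value at the root}\Big).$$
Thus $W=\exp(-\sum_\chi w_\chi\chi(y))$, summed over at most $2N$ Boolean *predicates* $\chi$. Each predicate reads at most three nodes, and each node is read by at most three predicates.

To decode a state, let $\xi_{u,i}(t)$ be the XOR of the $K$ main buses of copy $(u,i)$ at position $t$. Put $\bar x_{u,i}=\min_t\xi_{u,i}(t)$. Then
$$D(y)=\{u:\ \mathrm{Maj}(\bar x_u)=1,\ \text{ and }\mathrm{Maj}(\bar x_v)=0\text{ for all neighbors }v>u\}$$
is an independent set.

### 5.3 Bounding the Weights

The weights of $\mu$ are as large as $3\gamma$. To reduce them, let $\ell$ be the least odd square with $\ell\ge300\gamma$. Fix a $d$-regular multigraph on $\{1,\dots,\ell\}$ whose nontrivial eigenvalues have absolute value at most $d/20$. A fixed power of the Margulis–Gabber–Galil graph works, with $d$ an absolute constant [19, Theorem 8.2]. Let $p>0$ be a small rational constant.

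- Replace each node $g$ by a *block* $X_g\in\{0,1\}^\ell$, with a factor $p$ for each expander edge whose ends disagree.
- Replace each predicate $\chi$ by an *array* $Y_\chi$ with layers $0,\dots,\ell$, each of $\ell$ entries. The prescribed value of entry $j$ in layer 0 is $\chi$ applied to the $j$th spins of its blocks. In later layers, it is the majority of the expander neighbors of $j$ in the previous layer, with ties giving 0. Each entry has a factor $1-p$ if it takes its prescribed value, and $p$ otherwise.
- Each 1 in the last layer of $Y_\chi$ has a further factor $e^{-b_\chi}$, where $b_\chi\in[0,1/20]$ is chosen in Lemma 5.

It remains to make the entry factors pairwise. Let $F$ be such a factor on $\{0,1\}^k$, scaled so that $F>1$. Consider the equations
$$\prod_{s\in\{0,1\}^k}\big(1+\theta_s\lambda^{{\rm dist}(s,\sigma)}\big)=F(\sigma)\qquad(\sigma\in\{0,1\}^k).$$
At $\lambda=0$ they are solved by $\theta_s=F(s)-1$, and their Jacobian in $\theta$ is the identity. So for a small constant $\lambda>0$ they have a unique nearby solution, and it is positive. Replace $F$ by hidden spins $\zeta_s$ with the pairwise factors $(\theta_s\lambda^{{\rm dist}(s,\sigma)})^{\zeta_s}$. We count these spins as part of the array.

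Only finitely many factors $F$ occur. The result is therefore a bounded Ising model $\pi$ on $n=\Theta(N\log^2N)$ spins, built from the $b_\chi$ and a fixed finite list of computable constants. We write $y_g$ for the majority of block $X_g$, and apply $D$ to this $y$.

### 5.4 Proof Outline

The map $D$ divides the states into classes. We show that $\pi$ satisfies a Poincaré inequality within classes, by routing every state downhill. We then show that classes are hard to leave and look alike on small sets. For the latter, we flip a vertex through a row of the circuit that is neither observed nor faulty. A hitting-time argument turns these three facts into convergence from every start.

## 6 Conclusion

A small sparse estimation time does not imply rapid mixing, or even that sampling is tractable, for Ising models of bounded degree and bounded weights. Our constants are very large, and we make no claim about models met in practice. We leave open whether $n^{1+\delta}$ in Corollary 1 can be lowered to $O(n\log n)$ at inverse-polynomial accuracy, and whether Theorem 2 can hold with $\omega=\Omega(n)$.

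## Appendix A: Proofs

We first state the lemmas, then deduce the main results from them, and prove the lemmas last. Throughout, $R$ (and hence $N$) exceeds a large absolute constant, and $r=\lfloor R/10\rfloor$.

For a set $U$ of coordinates, let $\mathbf E_Uf$ be the conditional expectation of $f$ given the coordinates outside $U$. Put $\mathcal V_U(f)=\mathbf E(f-\mathbf E_Uf)^2$. The Gibbs kernel $P=\frac1n\sum_i\mathbf E_i$ is positive semidefinite, with Dirichlet form $\mathcal E(f)=\frac1n\sum_i\mathcal V_i(f)$.

### A.1 Statements of Lemmas

**Definition 2 (Route).** Let $\rho$ be a positive distribution on a finite product space, and let $D$ be a function on that space. A *route* for $(\rho,D)$ of length $J$ and load $L$ is a random sequence $Z_0,\dots,Z_J$ such that:

- $Z_0\sim\rho$, and each $Z_j$ has law at most $L\rho$ pointwise;
- consecutive states differ in at most one coordinate;
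- $Z_J$ is independent of $Z_0$ given $D(Z_0)$.

**Lemma 1.** *If such a route exists, then $\mathbf E\,{\rm Var}(f\mid D)\le4J^2L\sum_i\mathcal V_i(f)$ for all $f$.*

The next three lemmas concern the circuit.

**Lemma 2 (Descent).** *There is a route for $(\mu,D)$ of length and load $N^{O(1)}$. Moreover, $W(y)\le\exp(-\gamma|\varphi|-H(\bar x))$ for all $y$.*

For an independent set $z$, let ${\rm dist}(x,z)$ count the copies with $x_{u,i}\ne\mathbf 1[u\in z]$. Call $y$ *$z$-typical* if $|\varphi|+{\rm dist}(x,z)\le r$, where $x$ is computed from the inputs.

**Lemma 3.** *Every state that differs from a $z$-typical state in at most one node has $D=z$. Also, $\mu(y\text{ is not }z\text{-typical}\mid D=z)\le2^{1-r}$.*

**Lemma 4 (Hiding).** *Let $z$ be independent, let $u\in z$, and let $B$ be a set of at most $6r$ nodes. There is a bijection between $z$-typical and $(z\setminus\{u\})$-typical states that preserves the value of every predicate and of every node in $B$.*

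Next we turn to the Ising model. Let $S_g$ be the set of minority spins in block $X_g$, and call the block *good* if $|S_g|\le\ell/24$. Let $\nu(S)\propto p^{|\partial S|}$ on sets with $|S|<\ell/2$, where $\partial S$ is the edge boundary in the expander. Summing out the arrays gives
$$\pi(X)\propto\prod_g\nu(S_g)\prod_\chi\psi_\chi(X).$$
Here $\psi_\chi(X)\in[e^{-\ell/20},1]$ is the expectation of $e^{-b_\chi\cdot\#\{\text{ones in the last layer}\}}$ when the array is filled layer by layer, each entry being flipped from its prescribed value independently with probability $p$. Put $\epsilon_0=e^{-\ell/2}\le N^{-1500}$.

**Lemma 5.** *For a small enough constant $p$, the following hold.*

*(a) Given $y$ and all other blocks, a block is bad with probability at most $\epsilon_0$.*

*(b) The $b_\chi$ can be chosen in time $N^{O(1)}$ so that there are numbers $\psi^0_\chi,\psi^1_\chi$ with $|\log(\psi^1_\chi/\psi^0_\chi)+w_\chi|\le N^{-2}$, and with $|\psi_\chi(X)/\psi_\chi^{\chi(y)}-1|\le\epsilon_0$ whenever the blocks of $\chi$ are good.*

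By (a), all blocks are good with probability $1-o(1)$ given any $y$. Let $\nu'$ be $\nu$ conditioned on being good. Multiplying (b) over all predicates gives, uniformly,
$$\pi(y)=(1+o(1))\,\mu(y),\qquad \pi(X)=(1+o(1))\,\mu(y)\prod_g\nu'(S_g)\ \text{ if all blocks are good.}\tag{2}$$

**Lemma 6.** *Write $\pi_z=\pi(\cdot\mid D=z)$. There are $1\le T\le n^{O(1)}$ and $\eta=\Theta(2^{-r})$ such that:*

*(i) $\mathbf E\,{\rm Var}(f\mid D)\le T\,\mathcal E(f)$ for all $f$;*

*(ii) for each $z$, a Gibbs step from $\pi_z$ changes $D$ with probability at most $\eta$;*

*(iii) for each $z$, $\|\pi_z-\pi\|_{{\rm SV}(r)}\le\eta$;*

*(iv) the law of $D$ is within total variation distance $\eta$ of uniform.*

**Lemma 7.** *Suppose (i)–(iii) hold, and let $t=\lceil2T\log(1/(\eta\pi_{\min}))\rceil$. Then $\|P^{2t}(\sigma,\cdot)-\pi\|_{{\rm SV}(r)}=O(t^{3/2}\eta^{1/2})$ for every state $\sigma$.*

### A.2 Proofs of the Main Results

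**Proof of Theorem 1.** Take $K=R$ to be the odd number in $\{m,m+1\}$. Then $n=m^{O(1)}$, so $r\ge n^{\Omega(1)}$. Part 1 follows from Lemmas 6 and 7, and part 3 is Lemma 6(iv).

For part 2, some class has probability at most $1/2$. By stationarity and (ii), the chain started from its conditional law leaves it within $t$ steps with probability at most $t\eta$. Hence
$$t_{\rm mix}\ge1/(4\eta).\tag{3}$$

For hardness, take a graph on $k$ vertices and form $G$ by replacing each vertex with $2k$ nonadjacent twins. An independent set of size $j$ is the projection of $(4^k-1)^j$ independent sets of $G$. So a uniform independent set of $G$ projects to a maximum one with probability at least $1-2^k/(4^k-1)$. By part 3, a sampler with error $0.99$ would find a maximum independent set with probability at least $0.01-o(1)$. ∎

**Proof of Theorem 2.** Let $G$ be a single vertex. Then there are only agreement tests, and $N=\Theta(R^2K)$. The mixing bound is (3).

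Let $\Phi_k$ complement the blocks of all nodes on the main and local buses of the shares $s^k_{u,1},\dots,s^k_{u,R}$. This preserves the prescribed value of every array entry. It extends to a symmetry of $\pi$ that permutes the hidden spins of the affected factors, since the unique solution $\theta$ inherits the symmetries of $F$. So $\Phi_k$ commutes with $P$. Each spin is affected by at most one $\Phi_k$. Hence any event on $K-1$ spins is invariant under some $\Phi_k$.

Let $f$ be $\Phi_k$-invariant, with means $m_0$ and $m_1$ on the two classes. The map $\Phi_k$ exchanges the two sets $A_0,A_1$ on which $y$ is typical. Each has probability at least $1/4$, by Lemma 3 and (2). Therefore
$$\tfrac14(m_0-m_1)^2\le2\int_{A_0}(f-m_0)^2d\pi+2\int_{A_1}(f-m_1)^2d\pi\le2\,\mathbf E\,{\rm Var}(f\mid D).$$
The left side bounds the variance of $\mathbf E[f\mid D]$, so ${\rm Var}f\le3T\mathcal E(f)$. Since $P$ preserves the $\Phi_k$-invariant functions, every event $A$ on $K-1$ spins satisfies
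$$|P^t(\sigma,A)-\pi(A)|\le\pi_{\min}^{-1/2}e^{-t/(3T)}.\qquad∎$$

**Proof of Theorem 3.** Choose an independent set $I$ of at least $n/(\Delta+1)$ spins, and let $t=t_{{\rm SE}(\omega)}(1/4)$. View $\mathbf E_IP^t\mathbf E_I$ as a reversible kernel on the spins outside $I$. Any two of its rows are within total variation distance $1/2$, so its nontrivial eigenvalues are at most $1/2$.

Let $\kappa$ be the spectral gap of $P$, with unit eigenfunction $f$, and put $h=\mathbf E_If$. The projections $\mathbf E_i$ for $i\in I$ commute, so $1-\|h\|^2\le\sum_{i\in I}\mathcal V_i(f)\le n\kappa$. Since $P$ is positive semidefinite,
$$\tfrac12\|h\|^2\ge\langle h,P^th\rangle\ge(1-\kappa)^t\langle h,f\rangle^2=(1-\kappa)^t\|h\|^4.$$
So either $n\kappa\ge1$ or $1-(t+n)\kappa\le1/2$. In both cases $1/\kappa\le2(t+n)$. Now use $t_{\rm mix}\le\lceil\kappa^{-1}\log(4/\pi_{\min})\rceil$. ∎

**Proof of Corollary 1.** Take $q$ disjoint replicas of a model from Theorem 1 with $n_0$ spins. Let $\omega$, $\epsilon$ and $t_0\ge n_0$ be the parameters in part 1 for one replica. In $2qt_0$ steps, a given replica receives at least $t_0$ updates, except with probability $e^{-t_0/4}$. Given these counts, the replicas evolve independently. An event on $\omega$ spins involves at most $\omega$ replicas, so its error is at most $\omega(\epsilon+e^{-t_0/4})$.

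Run HOGWILD!-Gibbs with the same randomness. The two runs agree on those replicas until an update in them reads a neighbor that was updated within its delay. In each step this has probability at most $(\omega/q)\Delta\tau/n$. The total is at most $2t_0\omega\Delta\tau/n$.

Taking $q$ to be a large enough power of $n_0$ gives both bounds. The remaining claims follow by looking at the first replica. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** If two states differ only in coordinate $i$, they have the same value of $\mathbf E_if$. So, with $Q=\sum_i(f-\mathbf E_if)^2$,
$$(f(Z_j)-f(Z_{j-1}))^2\le2Q(Z_j)+2Q(Z_{j-1}).$$
By Cauchy–Schwarz, $\mathbf E(f(Z_0)-f(Z_J))^2\le4J^2L\,\mathbf E_\rho Q$. By conditional independence, the left side is at least $\mathbf E\,{\rm Var}(f\mid D)$. ∎

**Proof of Lemma 2.** We first describe $O(N)$ *moves*. Each changes at most two inputs or fault bits and keeps the others fixed.

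*Stage 1.* Clear the fault bits inside tests, one gate at a time. Clearing one changes at most one root, so it multiplies $W$ by at least $e^{3\gamma-2\gamma}$.

*Stage 2.* Each test now correctly evaluates the copies delivered to it. Repeat the following $N$ times, doing nothing once no faults remain. Take the first copy whose main buses have a fault.

- If two of its faults are at the same position, clear both. This leaves $\xi$ and all roots unchanged.
- Otherwise its faults are exactly the jumps of $\xi$. Take the first maximal run of ones in $\xi$, and clear the one or two faults that bound it. If the run starts at position 0, also flip the first share. This sets the run to zero and leaves the rest of $\xi$ alone.

In the second case no conflict test increases, by monotonicity. The agreement tests on this copy have total weight less than $\gamma$.

Both stages preserve $\bar x$, and they multiply $W$ by at least $e^\gamma=N^{10}$ per fault cleared. They end in a fault-free state with $x=\bar x$, which proves the bound on $W$. Under one move, a state has at most $N^2$ preimages other than itself. So each move multiplies the load by at most $1+N^{-8}$.

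*Stage 3.* Process the vertices in increasing order. The *target* of $u$ is 0 if a later neighbor has majority 1, and is $M_u$ otherwise. It equals $\mathbf 1[u\in D]$ for the initial value of $D$. For $R$ moves, choose a uniformly random copy of $u$ that differs from the target, if there is one, and flip its first share.

To bound the load, fix the target and all inputs other than the shares of $u$. Let $w(j)\propto\binom Rje^{-H}$ be the total weight of the fault-free states in which $j$ copies differ from the target. For $1\le j<R/2$, with $s=R-2j+1$,
$$\frac{w(j)}{w(j-1)}=\Big(1+\frac sj\Big)e^{-\gamma s/R}\le1 .$$
Indeed, the ratio is at most $e^{(4-\gamma)s/R}$ if $j\ge R/4$, and at most $Re^{-\gamma/2}$ otherwise. The case $j>R/2$ occurs only when $u$ conflicts with a later neighbor. There $\binom Rj\le\binom R{j-1}$, and $H$ rises by at least $\gamma$ from level $j-1$ to level $j$. So $w$ is nonincreasing, and $\sum_{j\ge1}w(j)\le Rw(1)\le N^{-3}w(0)$.

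A move sends the uniform law on level $j\ge1$ to the uniform law on level $j-1$. Hence processing $u$ multiplies the load by at most $1+N^{-3}$. No conflict test increases in this stage: either a copy goes from 1 to 0, or $M_u$ stays 1 and all later neighbors have majority 0.

*Stage 4.* Flip each mask with probability $1/2$. For each copy and each $k\ge2$, flip shares 1 and $k$ together with probability $1/2$. These moves preserve all roots and do not increase the load. The final state is uniform among the fault-free states with ${\rm dist}(x,D)=0$, so its law depends only on $D$.

The load is at most 2 after every move. It remains to split each move into changes of single nodes. Advance along the affected main buses, of which there are at most two, in step with each other. After each position, update the test attached there. To do so, advance along each affected local bus, and after each leaf recompute the path from that leaf to the root, respecting the fault bits. A move inside one test is handled in the same way. This takes $O(N^2)$ steps, and we pad all moves to equal length.

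At every intermediate time, only $O(1)$ inputs and fault bits differ from those at the start of the move. All roots but one have their old or their new value. The roots whose new value exceeds their old value have total weight at most $2\gamma$. So an intermediate state has at least $e^{-O(\gamma)}$ times the weight of the starting state, and it arises from only $N^{O(1)}$ starting states. The load is therefore $N^{O(1)}$. ∎

**Proof of Lemma 3.** The vectors $x$ and $\bar x$ differ only on copies whose main buses have a fault, and there are at most $|\varphi|$ of these. Changing one node changes $|\varphi|+{\rm dist}(x,z)$ by at most 4. So the states in the first claim have ${\rm dist}(\bar x,z)\le r+4<R/2$, which gives $D=z$.

If $D=z$, then $H(\bar x)\ge\frac\gamma2{\rm dist}(\bar x,z)$. To see this, use the first term of $H$ for vertices whose majority agrees with $z$. Every other vertex lies outside $z$, has majority 1 and conflicts with a later neighbor, so the second term applies.

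Let $I_0$ be the number of input assignments with a given $x$. At most $2^{|\varphi|}I_0$ states have a given pair $(\varphi,\bar x)$. By Lemma 2,
$$\sum_{y:\,D(y)=z}2^{|\varphi|+{\rm dist}(x,z)}W(y)\le I_0\,(1+8e^{-\gamma})^N(1+2e^{-\gamma/2})^N\le2I_0 .$$
The class contains $I_0$ states of weight 1. Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.** In a conflict test for an edge joining $u$ to some $v$, let *line $k$* be the row or column of cells that use $a_{u,k}$. For $1\le k\le K$, let *zone $k$* consist of:

- the inputs $s^k_{u,1},\dots,s^k_{u,R}$, with their main and local buses;
- in each such test, all nodes in the cells of line $k$, and the masks joining consecutive cells of that line.

The zones are disjoint. Take a state that is typical for $z$ or for $z\setminus\{u\}$. At most $7r<K$ zones meet $B$ or contain a faulty gate. Let $k$ be the least index of another zone.

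Consider line $k$ in one test. Each local bus of a share of $v$ visits the leaves of this line consecutively, and has no fault there. So all leaves in the line labelled by a given share of $v$ carry the same value. These values define copies that differ from $x_v$ in at most $|\varphi|$ places. Since $v\notin z$, their majority is 0. Let $\beta_0,\dots,\beta_K$ be the values of $a_{v,0},\dots,a_{v,K}$ in the line. By (1),
$$\beta_0\oplus\dots\oplus\beta_K=0.\tag{4}$$

Keep all fault bits fixed, and flip the inputs $s^k_{u,i}$ for every $i$. In each line $k$, add $\beta_0\oplus\dots\oplus\beta_j$ to the mask between cells $j$ and $j+1$.

The product in cell $j$ changes by $\beta_j$. So does the XOR of its masks, where for $j=K$ we use (4). Hence no cell changes its output. In each comparison $\mathrm{cmp}_u$, both leaves of the $k$th pair flip, so no gate above them changes. Thus only nodes in zone $k$ change, and all roots are preserved.

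The map complements $x_u$, so it exchanges the two kinds of typical state. It does not alter $k$ or any $\beta_j$, so it is an involution. ∎

**Proof of Lemma 5.** We use two consequences of the eigenvalue bound. First, $|\partial S|\ge|S|$ for $|S|\le\ell/2$. Second, let $\Gamma(S)$ be the set of vertices with at least half their neighbors in $S$. Then
$$|\Gamma(S)|\le|S|/25\qquad\text{if }|S|\le\ell/4.\tag{5}$$
Indeed, the normalized adjacency matrix maps $\mathbf 1_S-|S|/\ell$ to a vector of squared norm at most $|S|/400$ that is at least $1/4$ on $\Gamma(S)$.

For (a), the bad sets have total $\nu$-weight at most $2^\ell p^{\ell/24}\nu(\emptyset)\le e^{-\ell}\nu(\emptyset)$. The adjacent arrays, at most three, change this ratio by at most a factor $e^{3\ell/20}$.

For (b), fill the array twice with the same random flips. Use the given good blocks in one run, and constant blocks with the same majorities in the other. The second run defines $\psi_\chi^{\chi(y)}$. Call an entry *wrong* if it differs from $\chi(y)$ in at least one run.

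Except with probability $(\ell+1)2^\ell p^{\ell/8}\le e^{-\ell}/2$, every layer has at most $\ell/8$ flips. Assume this. Layer 0 then has at most $\ell/8+3\ell/24=\ell/4$ wrong entries. In a later layer, a wrong entry that was not flipped has at least half its inputs wrong. By (5) and induction, every layer has at most $\ell/4$ wrong entries.

Suppose the runs differ in the last layer. Then a path of entries on which they differ leads back to layer 0. Let $\mathcal C$ be the connected component of wrong entries containing this path, so that $|\mathcal C|>\ell$. All wrong inputs of an entry of $\mathcal C$ lie in $\mathcal C$. Applying (5) layer by layer gives
$$|\mathcal C|\le\ell/4+|\mathcal C|/25+\#\{\text{flips in }\mathcal C\}.$$
So at least half the entries of $\mathcal C$ were flipped. The array graph has degree at most $2d$, so at most $(2ed)^k$ connected sets of size $k$ contain a given entry. Hence such a set exists with probability at most
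$$\ell\sum_{k>\ell}(2ed)^k2^kp^{k/2}\le e^{-\ell}/2 .$$
Thus $|\psi_\chi(X)-\psi_\chi^{\chi(y)}|\le e^{-\ell}$, and the relative error is at most $e^{-\ell+\ell/20}\le\epsilon_0$.

Finally, $\log(\psi^1_\chi/\psi^0_\chi)$ is an $\ell$-Lipschitz function of $b_\chi$ that vanishes at 0. At $b_\chi=1/20$, the bound on wrong entries gives $\psi^0_\chi\ge e^{-\ell/80}/2$ and $\psi^1_\chi\le2e^{-3\ell/80}$. The function is then at most $-\ell/100\le-w_\chi$. It can be evaluated by dynamic programming in time $2^{O(\ell)}=N^{O(1)}$, so a grid search finds $b_\chi$. ∎

**Proof of Lemma 6.** *Part (i).* We first build a route for the marginal law of the blocks, treating each block as one coordinate.

1. Visit the blocks in turn. Replace each bad block by a sample from its conditional law given $y$, the other blocks, and the event that it is good. By Lemma 5(a), the load stays below $(1-\epsilon_0)^{-N}\le2$.
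2. Run the route of Lemma 2 on $y$, keeping all $S_g$ fixed.
3. Redraw each $S_g$ from $\nu'$.

By (2), the length and load are $N^{O(1)}$. Put $\bar f=\mathbf E[f\mid X]$. The arrays are independent given $X$, so the Efron–Stein inequality and Lemma 1 give
$$\mathbf E\,{\rm Var}(f\mid D)=\mathbf E\,{\rm Var}(f\mid X)+\mathbf E\,{\rm Var}(\bar f\mid D)\le\sum_\chi\mathcal V_{Y_\chi}(f)+N^{O(1)}\sum_g\mathbf E\,{\rm Var}(\bar f\mid X_{-g}),$$
where $X_{-g}$ denotes the blocks other than $X_g$.

Let $U_g$ consist of $X_g$ and its adjacent arrays. Given $X_{-g}$, the other arrays are independent of $X_g$. So $\mathbf E[\mathbf E_{U_g}f\mid X]$ depends only on $X_{-g}$, and Jensen's inequality gives $\mathbf E\,{\rm Var}(\bar f\mid X_{-g})\le\mathcal V_{U_g}(f)$.

Now let $U$ be some $Y_\chi$ or $U_g$, and let $\rho$ be its conditional law given the other spins. Order $U$ with the block first, and then each array layer by layer, keeping hidden spins next to their entries. Every cut in this order is crossed by $O(\ell)$ couplings. Draw two independent samples from $\rho$, and change the first into the second in this order. Exchanging the first $j$ spins of two configurations is a bijection that changes their product probability by at most a factor $e^{O(\ell)}$. So this is a route for $\rho$ and the constant function, with load $N^{O(1)}$. Lemma 1 gives $\mathcal V_U(f)\le N^{O(1)}\sum_{i\in U}\mathcal V_i(f)$, which proves (i).

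*Part (ii).* A Gibbs step changes at most one $y_g$. Apply Lemma 3 and (2).

*Parts (iii) and (iv).* The relative errors in Lemma 5(b) are only polynomially small, so we first isolate them. Given $X$, *flag* the predicates independently of each other and of the arrays. Flag $\chi$ with probability 1 if it has a bad block, and otherwise with probability
$$1-(1-\epsilon_0)\,\psi_\chi^{\chi(y)}/\psi_\chi(X)\ \in[0,2\epsilon_0].$$
Let $\mathcal F$ be the flagged set. In the probability of $(y,S,\mathcal F)$, an unflagged predicate contributes exactly $(1-\epsilon_0)\psi_\chi^{\chi(y)}$. A flagged predicate contributes a function of its own blocks.

If $|\mathcal F|>r$, there are more than $r/6$ bad blocks or more than $r/2$ flags on predicates whose blocks are good. Given $y$, this has probability at most $(N\epsilon_0)^{r/6}+(4N\epsilon_0)^{r/2}\le2^{-r}$. Let $A_z$ be the event that $y$ is $z$-typical and $|\mathcal F|\le r$. By Lemma 3 and (2),
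$$A_z\subseteq\{D=z\},\qquad \mathbf P(A_z\mid D=z)\ge1-O(2^{-r}).\tag{6}$$

Fix a set $I$ of at most $r$ spins. Let $B$ consist of the nodes whose blocks meet $I$, together with the nodes of all predicates that are flagged or whose arrays meet $I$. Then $|B|\le6r$. For $u\in z$, apply Lemma 4 to $y$, keeping $S$ and $\mathcal F$ fixed. This maps $A_z$ bijectively onto $A_{z\setminus\{u\}}$. It preserves the probability of $(y,S,\mathcal F)$ exactly, and it preserves the conditional law of the spins in $I$.

Removing vertices one at a time, we see that neither $\mathbf P(A_z)$ nor the law of the spins in $I$ given $A_z$ depends on $z$. With (6), this proves (iii) and (iv). ∎

**Proof of Lemma 7.** We may assume $t\eta\le1$. Fix an event $A$ on at most $r$ spins, and put $f=\mathbf 1_A-\pi(A)$. We show that the error is small from most states of each class, and then that the chain soon hits such a state.

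Fix a class $\Omega_z$. Let $h=(\mathbf 1_A-\pi_z(A))\mathbf 1_{\Omega_z}$ and $h_s=P^sh$, so that $|h_s|\le1$. By reversibility and (ii),
$$\int_{\Omega_z^c}|h_s|\,d\pi\le\int_{\Omega_z^c}P^s\mathbf 1_{\Omega_z}\,d\pi\le s\eta\,\pi(\Omega_z).$$
Since $h_s$ has mean zero, the same bound holds for $|\int_{\Omega_z}h_s\,d\pi|$. Split $\|h_s\|^2$ into the contributions of the variance on $\Omega_z$, the mean on $\Omega_z$, and the complement of $\Omega_z$. By (i),
$$\|h_s\|^2\le T\mathcal E(h_s)+2s\eta\,\pi(\Omega_z).$$
Since $P$ is positive semidefinite, $\|h_{s+1}\|^2\le\|h_s\|^2-\mathcal E(h_s)$. Iterating, for $t\le s\le2t$,
$$\|h_s\|^2\le(e^{-s/T}+4t\eta)\,\pi(\Omega_z)\le5t\eta\,\pi(\Omega_z).$$

By (iii), $|f-h|\le\eta$ on $\Omega_z$, and $|f-h|\le1$ elsewhere. So $\mathbf E_{\pi_z}|P^s(f-h)|\le(s+1)\eta$. Together these bounds give $\mathbf E_{\pi_z}|P^sf|\le6\sqrt{t\eta}$ for $t\le s\le2t$. By Markov's inequality, the set
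$$\mathcal U=\Big\{\sigma:\ \max_{t\le s\le2t}|P^sf(\sigma)|\le12(t+1)\sqrt{t\eta}\Big\}$$
satisfies $\pi_z(\mathcal U)\ge1/2$ for every $z$.

If a function $\phi$ vanishes on $\mathcal U$, then $(\mathbf E_{\pi_z}\phi)^2\le\frac12\mathbf E_{\pi_z}\phi^2$ by Cauchy–Schwarz. Hence $\|\phi\|^2\le2\,\mathbf E\,{\rm Var}(\phi\mid D)\le2T\mathcal E(\phi)$. The kernel killed on $\mathcal U$ therefore has norm at most $1-1/(2T)$. From any state, the chain avoids $\mathcal U$ for $t$ steps with probability at most $\pi_{\min}^{-1/2}e^{-t/(2T)}\le\eta$.

The strong Markov property at the hitting time of $\mathcal U$ now gives
$$|P^{2t}f(\sigma)|\le\eta+12(t+1)\sqrt{t\eta}$$
for every state $\sigma$. ∎
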